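# When the Smolyak Method Cannot Converge at the Zero Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Smolyak method solves a DSGE model by polynomial collocation on a box, and extrapolates the polynomial when it takes expectations. We show that an occasionally binding constraint can make this procedure inconsistent. Consider a forward-looking piecewise linear model with a zero lower bound (ZLB), an invertible lead matrix and independent Gaussian AR(1) shocks. Use degree $n$ and a box of $\pm k$ standard deviations, $1\le k\le n$, inside which a single shock with persistence $\rho>0$ can trigger the bound.

With exact expectations, convergence in any polynomially weighted uniform norm requires $\limsup n/k^2\le c^*(\rho)$, for an explicit constant that is sharp. A fixed box also fails with Gauss–Hermite rules of increasing order, and with fixed symmetric positive rules that leave the box. If two such shocks interact and expectations are exact, **no sequence of such boxes makes the Smolyak solutions converge on them**. These conclusions extend to non-linear models under additional assumptions on the computed expectations.

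The polynomial basis is not the cause. In determinate piecewise linear models with small shocks, the same polynomials fitted on draws from the stationary distribution give a solution that converges in $L^2$ as the sample, the number of iterations and the degree grow.

**Keywords:** DSGE models; Smolyak method; Chebyshev collocation; Zero lower bound; Consistency

# 1 Introduction

An equilibrium of a DSGE model is a solution of a functional equation $\Gamma(f^*)=f^*$. Projection methods (Judd (1992)) look for a polynomial that satisfies this equation on a grid. With several state variables, a standard choice is the Smolyak grid (Krueger and Kubler (2004), Judd et al. (2014)). Fernández-Villaverde et al. (2015) use it to solve a New Keynesian model with a ZLB. The working premise is that a kink in the policy functions slows convergence, and that a higher degree eventually repairs the damage.

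Orestes (2019) gives a reason to doubt this premise. He solves the same model by kernel regression on random draws and finds that the bound binds 7.4% of the time, against 14.87% in the Smolyak solution. He conjectures that the polynomial basis is responsible. His convergence theory assumes a non-expansive approximation operator on a Hilbert space, so it does not say whether the Smolyak error ever disappears.

In this paper we show that it need not. Our results are most complete for forward-looking piecewise linear models with an invertible lead matrix and independent Gaussian AR(1) shocks. Write $n$ for the degree and $k\in[1,n]$ for a half-width of the box, in standard deviations. Convergence of collocation is measured in uniform norms with a polynomial weight.

First, the box must grow with the degree. If a shock with persistence $\rho>0$ can trigger the bound on its own inside the box, and expectations are exact, then convergence requires

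$$\limsup \frac n{k^2}\le c^*(\rho):=\min_{y>1}\frac{(y-\rho)^2}{2(1-\rho^2)\operatorname{arccosh}y}. \tag{1.1}$$

The constant is sharp. We also give necessary conditions for Gauss–Hermite rules and for fixed rules.

Second, a sparse grid cannot afford such a box. If two such shocks interact, resolving the kink requires $k_1k_2=o(n)$, while (1.1) requires $k_1k_2\ge cn$. Hence no choice of boxes gives convergence. This applies to every solution of the collocation equations and to every subsequence of degrees, so a better solver does not help.

Third, the basis can be kept. For determinate models with small shocks, least squares on draws from the stationary distribution is consistent with the Smolyak polynomials. Its $L^2$ approximation error, after one application of $\Gamma$, falls faster than any power of $n$. This supports Orestes's proposal to replace the grid by random draws, with the box removed as well.

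For non-linear models, including those with endogenous states, the first two results are conditional. They exclude convergence in which the expectations of the policies stay polynomially bounded and the two regimes converge in $C^1$ near the kink.

Our work belongs to the literature on solving models with occasionally binding constraints. Richter et al. (2014) document numerically that Chebyshev and linear interpolation disagree at the ZLB. Brumm and Scheidegger (2017) and Fuchs and Garcke (2019) use local bases to handle kinks. The standard convergence theory of collocation (Atkinson (1997)) concerns operators that act within the interpolation domain. We know of no earlier theorem that rules out convergence of collocation solutions in these models.

It is also related to approximation theory. It is classical that the Chebyshev series of a fixed non-analytic function diverges off the interval. A collocation solution, however, interpolates values that depend on its own extrapolation, and we must exclude every way in which this feedback could cancel the divergence. Platte et al. (2011) prove an impossibility theorem of a different kind, for equispaced samples. The scale $\sqrt n$ is familiar from weighted approximation (Mhaskar and Saff (1985)). Trefethen (2022) and Kazashi et al. (2023) study the truncation of Gaussian integrals with a given integrand.

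Three of our tools adapt known ideas. Lemma 1 is a local form of Carlson's theorem (Boas (1954)), proved by linear prediction of band-limited sequences (Brown (1972)). Lemma 3 is a Jentzsch–Szegő argument (Blatt et al. (1988)). The fast rate for least squares uses the smoothing effect of expectations, as in Sloan (1976) and Christiano and Fisher (2000).

Section 2 describes the methods, Section 3 states the results and Section 4 applies them to a New Keynesian model. All proofs are in the Appendix.

# 2 The Solution Framework

## 2.1 Overview

The state is $x\in\mathbb R^d$ and a policy is a function $f:\mathbb R^d\to\mathbb R^m$. Shocks are measured in stationary standard deviations:

$$x_j'=\rho_jx_j+\sigma_j\xi_j,\qquad \sigma_j=\sqrt{1-\rho_j^2},\qquad \xi\sim N(0,I_d),$$

with $0\le\rho_j<1$. We write $Pf(x)=\mathbb E[f(x')\mid x]$. In Sections 3.2 and 3.3 we also allow coordinates with $\rho_j=1$. They represent endogenous states, which are held at their chosen value when the expectation is taken.

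## 2.2 The Smolyak Method

Fix a level $\mu\ge1$ and put $n=2^\mu$. The box is $X_n=\prod_j[-k_j,k_j]$. The half-widths may depend on $n$, and we always assume $1\le k_j\le n$. With a wider box, even the points on the axes would not become dense.

On $[-1,1]$, level $0$ consists of the point $0$ and the constants. Level $l\ge1$ consists of the points $\cos(\pi s/2^l)$, $0\le s\le2^l$, and the polynomials of degree at most $2^l$. The Smolyak grid $G_n$ is the union of the tensor grids with $l_1+\dots+l_d\le\mu$, scaled to $X_n$. The space $S_n$ is the sum of the corresponding tensor spaces, and it does not depend on the box. Let $T_a$ be the Chebyshev polynomials. We use three properties.

- **(S1)** $G_n$ contains the $n+1$ Chebyshev points of each coordinate axis.
- **(S2)** $S_n$ is spanned by products $\prod_jT_{a_j}(x_j/k_j)$ that satisfy $\prod_j\max(a_j,1)\le n$. If one index exceeds $n/2$, all the others are zero.
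- **(S3)** For $f\in S_n$, $\max_{X_n}|f|\le C(\log n)^{2d}\max_{G_n}|f|$.

The first two follow from the definitions. The third follows from Smolyak's formula, which reproduces $S_n$ by a sum of $O(\mu^d)$ tensor interpolation operators (Barthelmann et al. (2000)).

A *collocation solution* is any $f_n\in S_n^m$ that satisfies the equilibrium conditions at all points of $G_n$. When $x'$ lies outside the box, $f_n(x')$ is the value of the polynomial there.

## 2.3 Evaluating Integrals

The algorithm replaces $P$ by an operator $P_n$ of one of three kinds.

- **(F) Fixed rule.** The law of $\xi$ is replaced by a fixed finite set of nodes with real weights. Let $\bar\xi_j$ be the largest value of $|\xi_j|$ among the nodes. We assume that the nodes with $\xi_j=\bar\xi_j$ have non-zero total weight. This holds for every symmetric rule with positive weights.
- **(GH) Gauss–Hermite.** The product rule with $q_n\ge2$ nodes per shock is used.
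- **(E) Exact integration.** $P_n=P$, as when the integrals of the basis functions are precomputed in closed form (Judd et al. (2017)).

## 2.4 Projection on Random Draws

The alternative is the projection algorithm of Orestes (2019), without the penalty and with the stationary law $\gamma=N(0,I_d)$ as sampler.

> **Algorithm 1**
>
> 1. Choose a finite-dimensional space $S$ of polynomials, a sample size $N$ and a guess $f^{(0)}\in S^m$.
> 2. At step $s$, draw $N$ new independent points from $\gamma$. Let $f^{(s+1)}\in S^m$ be the least squares fit of $\Gamma(f^{(s)})$ at these points.
> 3. After $s$ steps, report $\Gamma(f^{(s)})$.

# 3 Theoretical Framework

## 3.1 Overview

Let $f_n\in S_n^m$, where $n$ runs through an arbitrary infinite set of powers of two. Let $f^*$ be continuous with polynomial growth. We say that $f_n\to f^*$ *on the boxes* if, for some $p\ge0$,

$$\sup_{x\in X_n}\frac{|f_n(x)-f^*(x)|}{(1+|x|)^p}\longrightarrow0 .$$

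Convergence *on the grids* is the weaker property with $G_n$ in place of $X_n$. Neither notion restricts $f_n$ outside the box.

We first give results that do not refer to a particular model. We then show that, in piecewise linear models, their assumptions on $f_n$ follow from convergence itself.

## 3.2 Assumptions

**Assumption 1 (No explosion).** There is $C$ such that $|f_n|+|P_nf_n|\le n^C$ on $G_n$.

The next assumption says that the constraint starts to bind at a point of the $j$-th axis. We write $e_j$ for the unit vector.

**Assumption 2 (Kink on axis $j$).** We have $0<\rho_j<1$. There are $x_0\in\mathbb R$, $\eta>0$ and $\alpha\in\mathbb R^m$ such that, for large $n$, $|x_0|+\eta\le k_j$ and

$$\alpha\cdot f_n(te_j)=v_n(t)+\max(z_n(t),0)$$

at the grid points $te_j$ with $|t-x_0|\le\eta$. Moreover, one of the following holds.

**(a)** $v_n(t)=\alpha'\cdot P_nf_n(te_j)+b_0+b_1t$ for fixed $\alpha',b_0,b_1$, and $z_n-z\to0$ uniformly on these grid points. Here $z$ is continuous, strictly negative on one of $[x_0-\eta,x_0)$ and $(x_0,x_0+\eta]$, and strictly positive on the other.

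**(b)** $v_n$ and $z_n$ converge in $C^1[x_0-\eta,x_0+\eta]$, and the limit $z$ of $z_n$ satisfies $z(x_0)=0\ne z'(x_0)$.

Case (a) is meant for piecewise linear models and asks nothing of derivatives. Case (b) is meant for non-linear models, where $v_n$ and $v_n+z_n$ are the values of a policy in the two regimes, given the computed expectations.

The last assumption says that $\ell$ shocks jointly determine whether the constraint binds.

**Assumption 3 (Oblique kink).** There are $\alpha\in\mathbb R^m$, $\bar x\in\mathbb R^\ell$, an affine function $L$ and $\omega\in\mathbb R^\ell$ with no zero coordinate such that, as $t\to0$,

$$\alpha\cdot f^*(\bar x+t,0)=L(t)+\max(\omega\cdot t,0)+o(|t|).$$

## 3.3 General Results

The first result is a lower bound on the size of the box.

**Proposition 1.** *Suppose that Assumption 1 holds and that Assumption 2 holds on axis $j$.*

*(i) Under (F), $\liminf k_j\ge\sigma_j\bar\xi_j/(1-\rho_j)$.*

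*(ii) Under (GH), $\liminf k_j/\sqrt{\min(q_n,n)}>0$.*

*(iii) Under (E), $\limsup n/k_j^2\le c^*(\rho_j)$.*

For a fixed box, part (i) reads $\rho_jk_j+\sigma_j\bar\xi_j\le k_j$. Thus any extrapolation in direction $j$, however slight, is incompatible with the two assumptions.

The second result is an upper bound, and the two bounds can conflict.

**Proposition 2.** *Suppose that $f^*$ satisfies Assumption 3.*

*(i) If $k_1,\dots,k_\ell\to\infty$ and $f_n\to f^*$ on the boxes, then $k_1\cdots k_\ell=o(n)$.*

*(ii) Let $\ell\ge2$. Suppose that Assumption 1 holds and that Assumption 2 holds on axes $1,\dots,\ell$. Under (E), or under (GH) with $\liminf q_nn^{-2/\ell}>0$, $f_n$ does not converge to $f^*$ on the boxes.*

## 3.4 Applications

### 3.4.1 Piecewise Linear Models

From now on all $\rho_j<1$. Consider the model

$$y_t=A\,\mathbb E_ty_{t+1}+Bx_t+b(i_t-\bar\imath),\qquad i_t=\max(0,\ \bar\imath+\phi\cdot y_t+\psi\cdot x_t), \tag{3.1}$$

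where $A$ is invertible, $b\ne0$ and $\phi\cdot b<1$. The last condition lets us solve for $i_t$. The time iteration operator is

$$\Gamma(f)=APf+Bx+b\,(\max(\zeta_f,0)-\bar\imath),\qquad \zeta_f=\bar\imath+\frac{\phi\cdot(APf+Bx)+\psi\cdot x}{1-\phi\cdot b}.$$

If $f$ has polynomial growth, then $Pf$ and $\zeta_f$ are smooth. In an equilibrium $f^*$, the function $\zeta^*:=\zeta_{f^*}$ has the same sign as the notional rate $\bar\imath+\phi\cdot f^*+\psi\cdot x$.

We say that shock $j$ *triggers the bound inside the boxes* under $f^*$ if two conditions hold. First, $\rho_j>0$. Second, the notional rate along axis $j$ changes sign strictly at some $x_0$, as $z$ does in Assumption 2(a), with $|x_0|+\eta\le k_j$ for large $n$.

The following is our main result.

**Proposition 3.** *Let $f_n$ be any Smolyak collocation solutions of (3.1), along any infinite set of levels. Let $f^*$ be continuous with polynomial growth.*

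*(i) (The box must grow) If $f_n\to f^*$ on the grids and shock $j$ triggers the bound inside the boxes under $f^*$, then all conclusions of Proposition 1 hold. In particular, $k_j$ cannot stay bounded under (E), or under (GH) with $q_n\to\infty$.*

*(ii) (No box works) Let $f^*$ be an equilibrium under which shocks $1,\dots,\ell$, with $\ell\ge2$, trigger the bound inside the boxes. Suppose that $\zeta^*$ has a zero in $\mathbb R^\ell\times\{0\}$ at which its first $\ell$ partial derivatives are non-zero. Under (E), or under (GH) with $\liminf q_nn^{-2/\ell}>0$, $f_n$ does not converge to $f^*$ on the boxes. Under (E) with $\ell=d$, neither does $\Gamma(f_n)$.*

**Remark 1.** In part (i), $f^*$ need not be an equilibrium. The result therefore also excludes convergence to a kinked solution of the model in which the quadrature rule replaces the Gaussian law.

### 3.4.2 Sharpness and a Convergent Algorithm

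Put $a=A^\top\phi/(1-\phi\cdot b)$ and $A_0=A+ba^\top$. This is the lead matrix when the bound is ignored.

**Assumption 4 (Determinacy).** The spectral radius of $A_0$ is less than one. In the linear solution $f_L$ of the unconstrained model, the interest rate $\bar\imath+\omega\cdot x$ has $\omega_j\ne0$ for all $j$.

Multiplying $B$, $\psi$ and $\bar\imath$ by a common positive factor only rescales the solution. A large $\bar\imath$ is therefore equivalent to small shocks.

**Proposition 4.** *Let Assumption 4 hold and let expectations be exact. For all sufficiently large $\bar\imath$, model (3.1) has a continuous equilibrium $f^*$ of polynomial growth with the following properties.*

*(i) (Kinks) Every axis contains a zero of $\zeta^*$ at which all partial derivatives of $\zeta^*$ are non-zero.*

*(ii) (Sharpness) Use the full tensor grid with $n+1$ Chebyshev points per coordinate. Suppose that $\limsup n/k_j^2<c^*(\rho_j)$ and $k_j\le n^{1-\eta}$ for all $j$ and some $\eta>0$. For large $n$ there are collocation solutions $f_n$ such that $\Gamma(f_n)\to f^*$ on the boxes, and hence $f_n\to f^*$ on the grids.*

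*(iii) (Random draws) Let $S$ contain all polynomials of total degree at most $D\ge1$, and let $\bar\rho\in(0,1)$ be at least $\max_j\rho_j$. Start Algorithm 1 at $f_L$. There are $C$ and $\kappa<1$, independent of $S$ and $s$, such that as $N\to\infty$,*

$$\|\Gamma(f^{(s)})-f^*\|_{L^2(\gamma)}\le\kappa^s+C\bar\rho^{\,D}+o_p(1).$$

**Remark 2.** When $d=1$, the tensor grid is the Smolyak grid. Propositions 3(i) and 4(ii) then show that $c^*(\rho)$ is the exact threshold for convergence on the grids.

**Remark 3.** For $S=S_n$ and $\mu\ge d$, we may take $D=2^{\lfloor\mu/d\rfloor}\ge n^{1/d}/2$. The term $\bar\rho^D$ then falls faster than any power of $n$, despite the kink.

**Remark 4.** We construct $f^*$ only to show that our hypotheses can be met. The construction needs small shocks and allows unbounded policies. It is consistent with the non-existence results of Ascari and Mavroeidis (2022) for large shocks or other specifications.

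# 4 A New Keynesian Model with a Zero Lower Bound

## 4.1 The Model

Let $c_t$ be the output gap and $\pi_t$ inflation:

$$
\begin{aligned}
c_t&=\mathbb E_tc_{t+1}-\varsigma(i_t-\bar\imath-\mathbb E_t\pi_{t+1})+\textstyle\sum_js_jx_{j,t},\\
\pi_t&=\lambda c_t+\beta\,\mathbb E_t\pi_{t+1},\\
i_t&=\max(0,\ \bar\imath+\phi_\pi\pi_t+\phi_cc_t).
\end{aligned}
$$

Here $\varsigma,\lambda>0$, $0<\beta<1$, $\phi_\pi>1$, $\phi_c\ge0$, $s_j\ne0$ and $0<\rho_j<1$. The shocks move the natural rate, as discount factor, fiscal and productivity shocks do.

The model has the form (3.1), with $\det A=\beta$, $b=-\varsigma(1,\lambda)^\top$ and $\phi\cdot b<0$. By the Taylor principle, $A_0$ has spectral radius less than one (Bullard and Mitra (2002)). Undetermined coefficients give

$$\omega_j=s_j\,\frac{\phi_\pi\lambda+\phi_c(1-\beta\rho_j)}{(1-\beta\rho_j)(1-\rho_j+\varsigma\phi_c)+\varsigma\lambda(\phi_\pi-\rho_j)}\ne0 .$$

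Thus Assumption 4 holds.

## 4.2 Results

Let $d\ge2$, let the shocks be small and let expectations be exact. Consider the equilibrium of Proposition 4. By Proposition 3(ii), no sequence of Smolyak solutions converges to it on boxes that contain its axis crossings with a fixed margin. This includes all admissible boxes that grow to fill the state space. Tensor collocation on suitably wide boxes converges to it, and so does Algorithm 1.

Table 1 evaluates the necessary conditions at two persistence parameters used by Orestes (2019), whose box has $k=2.58$.

**Table 1 – Necessary conditions for convergence**

| Shock | $\rho$ | Largest $\bar\xi$ under (F) with $k=2.58$ | $c^*(\rho)$ | Smallest limit of $k/\sqrt n$ under (E) |
|---|---|---|---|---|
| Discount factor | 0.78 | 0.91 | 0.29 | 1.9 |
| Productivity | 0.90 | 0.59 | 0.18 | 2.3 |

A probability rule that reproduces the variance of $\xi$ has $\bar\xi\ge1$. Every such rule violates the condition on this box. The results are asymptotic, so the table does not measure the error at a particular degree.

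# 5 Conclusion

A kink prevents the highest Chebyshev coefficients from being exponentially small. Expectations amplify those coefficients unless the box is wide, and a sparse grid on a wide box cannot resolve a kink that depends on several shocks. For the models of Proposition 3(ii), these two requirements cannot both be met. Raising the degree is then not a valid route to the equilibrium.

Several questions remain. We do not determine the sign of the error, so we do not prove that the Smolyak method overstates the frequency of the ZLB. For non-linear models we need Assumptions 1 and 2(b). We do not settle the case of equality in (1.1), or growing boxes combined with Gauss–Hermite rules of order $o(n^{2/\ell})$. Variants that clip next period's state to the box, or use a separate polynomial in each regime, lie outside our negative results.

# Appendix A – Proofs

The letters $c$ and $C$ denote positive constants independent of $n$, which may change between lines. Other auxiliary symbols are local to each proof.

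## A.1 Proof of Proposition 1

Take $j=1$ and write $k,\rho,\sigma,\bar\xi$ without subscripts. For a polynomial $h(t)=\sum_{a\le n}c_aT_a(t/k)$, let $\|h\|$ be its maximum modulus on $[-k,k]$. For complex $y=(w+w^{-1})/2$ with $0<|w|\le1$, put $g(y)=-\log|w|$. Then $g$ is continuous, vanishes on $[-1,1]$, equals $\operatorname{arccosh}|y|$ for real $|y|\ge1$, and satisfies $e^{g(y)}\le2|y|+1$.

We use the following standard facts (DeVore and Lorentz (1993), Trefethen (2013)).

- **(P1)** $|c_a|\le2\|h\|$, and $\|h\|$ is at most $C\log n$ times the maximum of $|h|$ at the $n+1$ Chebyshev points.
- **(P2)** $|h(t)|\le\|h\|e^{(\deg h)g(t/k)}$ for complex $t$, and $\|h'\|\le(\deg h)^2\|h\|/k$.
- **(P3)** $|c_a|\le2K^{-a}\max\{|h(t)|:g(t/k)=\log K\}$ for $K>1$.
- **(P4)** For $a\ge2$, $T_a$ is the derivative of $\frac{T_{a+1}}{2(a+1)}-\frac{T_{a-1}}{2(a-1)}$, and $c_a(h)=\frac k{2a}\big(c_{a-1}(h')-c_{a+1}(h')\big)$.

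The $q$-point Gauss–Hermite rule is symmetric, has positive weights and is exact up to degree $2q-1$. Its nodes satisfy $|\xi|\le2\sqrt q$. By the Gauss remainder formula, its even moments do not exceed the Gaussian ones.

Call a sequence of polynomials $h=h_n$ of degree at most $n$

- *tame* if $\|h\|\le e^{o(n)}$;
- *deficient* if, for some $\delta>0$ and all large $n$, $|c_a|\le e^{-\delta n}$ for all $a\ge(1-\delta)n$;
- *saturated* if $|c_{a_n}|\ge e^{-o(n)}$ for some indices with $a_n/n\to1$.

Deficient sequences form a vector space, and $\delta$ can always be decreased. By a diagonal argument, a sequence that is not deficient has a saturated subsequence.

Suppose that the proposition fails. Along a subsequence, one of the following holds:

- **Case I:** (F), and $k\to k_\infty<\sigma\bar\xi/(1-\rho)$.
- **Case II:** (E), and $n/k^2\to c_\infty\in(c^*(\rho),\infty)$.
- **Case III:** (GH) with $k/\sqrt{\min(q_n,n)}\to0$, or (E) with $k/\sqrt n\to0$.

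In every case $k=O(\sqrt n)$. Lemma 1 shows that a kink rules out deficiency. The remaining lemmas show that Assumption 1 forces it.

**Lemma 1.** *The components of $f_n(te_1)$ and $P_nf_n(te_1)$ are not all deficient.*

*Proof.* Suppose that they are. After reflecting $t$, assume that $z$ is negative to the left of $x_0$. Let $h(t)=\alpha\cdot f_n(te_1)-v_n(t)$ under Assumption 2(a), and $h(t)=\alpha\cdot f_n(te_1)$ under 2(b). Then $h$ is deficient, with some $\delta\in(0,1)$, and $\|h\|\le n^C$ by (S1) and (P1).

For $l\in\mathbb Z$ put $t_l=k\sin(\pi l/n)$ and $F(l)=h(t_l)$. The grid points on the axis correspond to $|l|\le n/2$. We have

$$F(l)=\sum_{|a|\le n}b_ae^{i\pi al/n},\qquad |b_a|\le|c_{|a|}|. \tag{A.1}$$

Let $N=n/k$, so that $c\sqrt n\le N\le n$. On $|t-x_0|\le\eta/2$, the ratio $|t|/k$ is bounded away from one. Consecutive grid points there are at a distance between $c_1/N$ and $\pi/N$, for some $c_1>0$.

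*Under 2(a).* By Runge's theorem, some polynomial is within $1/2$ of $1/w$ on the arc $\{e^{i\theta}:|\theta|\le(1-\delta)\pi\}$. Hence there is a polynomial $R$ with $R(0)=1$ and $|R|\le1/2$ on this arc. Let $\Lambda=\max_{|w|=1}|R|\ge1$. Choose $r_0\in(0,1/2]$ such that $|R|\ge3/4$ on $|w|\le r_0$.

Put $J=\lfloor c_2N\rfloor$, with $c_2>0$ so small that $c_2\log(2\Lambda)\le\delta$ and $c_2\pi\deg R\le\eta/8$. Let $\mathsf L F(l)=F(l-1)$ and $E=R(\mathsf L)^JF$. By (A.1), for every $l$,

$$|E(l)|\le n^C2^{-J}+(2n+1)\Lambda^Je^{-\delta n}\le n^C2^{-J}.$$

Fix $\varepsilon\in(0,\eta/4)$. Among the indices $|l|\le n/2$, let $l_0$ be the last with $t_l\le x_0-\varepsilon$ and $l_1$ the first with $t_l\ge x_0+\varepsilon$. Then $l_1-l_0\le2\varepsilon N/c_1+2$. Since $h=\max(z_n,0)$ at the grid points near $x_0$, for large $n$ we have

$$F(l)=0\quad\text{for }l_0-J\deg R\le l\le l_0,\qquad F(l_1)\ge z(x_0+\varepsilon)/2>0 .$$

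The block of zeros gives the identity

$$R(w)^J\sum_{s\ge0}F(l_0+s)w^s=\sum_{s\ge0}E(l_0+s)w^s,\qquad|w|<1 .$$

Cauchy's estimate on $|w|=r_0$ yields

$$F(l_1)\le2n^C(2/3)^J\,r_0^{-2\varepsilon N/c_1-2}.$$

The constants $c_1,c_2,r_0$ do not depend on $\varepsilon$. For small $\varepsilon$ the right side tends to zero, because $N\ge c\sqrt n$. This is a contradiction.

*Under 2(b).* The function $z_n$ has a zero $x_n\to x_0$. Choose $|l_0|<n/2$ with $t_{l_0}\le x_n<t_{l_0+1}$, and put

$$D_n(s)=\frac{F(l_0+s+1)-F(l_0+s)}{t_{l_0+1}-t_{l_0}} .$$

Then $|D_n(s)|\le C$ for $|s|\le cN$, and $|D_n(s)|\le n^C$ for all $s$. Let $v=\lim v_n$. Along a subsequence, $D_n$ converges pointwise to a sequence $D$. It equals $v'(x_0)$ for $s<0$, $v'(x_0)+z'(x_0)$ for $s>0$, and $v'(x_0)+\tau z'(x_0)$ at $s=0$, for some $\tau\in[0,1]$.

Let $\chi(\theta)=\sum_s\chi_se^{is\theta}$ be smooth, periodic and supported within $\delta\pi$ of $\pi$. By (A.1) and deficiency, $\sum_s\chi_sD_n(s)\to0$. The coefficients $\chi_s$ decay faster than any power and $N\ge c\sqrt n$, so $\sum_s\chi_sD(s)=0$.

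Applying this to $(e^{i\theta}-1)\chi$ gives $\tau\chi_{-1}+(1-\tau)\chi_0=0$ for every such $\chi$. Thus $\tau e^{i\theta}+1-\tau$ vanishes on an interval, which is impossible. □

The next lemma uses the structure of $S_n$ to reduce the problem to one variable.

**Lemma 2.** *Let $f$ be a component of $f_n$. There are real tame sequences $h$ and $\tilde h$ such that, if both are deficient, then so are $f(te_1)$ and $P_nf(te_1)$. They have the following form.*

- *Under (GH) or (E), $\tilde h(t)=\mathbb E\,h(\rho t+\sigma\xi)$, where the expectation uses the one-dimensional rule.*
- *Under (F), $\tilde h(t)=\sum_vh_v(\rho t+\sigma v)$, where $v$ runs over the distinct first coordinates of the nodes. Each $h_v$ is tame and $h=h_{\bar\xi}$.*

*Proof.* By (S3), the Chebyshev coefficients of $f$ are at most $n^C$. Let $r=\lceil n^{3/4}\rceil$ and $u=\partial_1^rf$. By (S2), the terms that survive have degree at most $n^{1/4}$ in each other variable. By (P2), differentiation costs a factor of at most $n^{2r}=e^{o(n)}$.

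For a signed measure $\nu$ on $(\xi_2,\dots,\xi_d)$, put

$$u^\nu(t)=\int u(t,\sigma_2\xi_2,\dots,\sigma_d\xi_d)\,d\nu .$$

Under (GH) or (E), let $h=u^\nu$ with $\nu$ the marginal of the rule. Under (F), let $h_v=u^{\nu_v}$, where $\nu_v$ is the part of the rule with $\xi_1=v$. These sequences are tame, since for $1\le b\le n^{1/4}$ we have $|T_b(\sigma_i\xi_i/k_i)|\le(1+2|\xi_i|)^b$, whose integral is at most $(C\sqrt b)^b=e^{o(n)}$.

In both cases $\tilde h=\rho^{-r}(d/dt)^rP_nf(te_1)$. This is tame by Assumption 1, (S1), (P1) and (P2).

By (S2), $h(t)$ differs from a fixed non-zero multiple of $u(te_1)$ by a polynomial of degree at most $n/2$. So if $h$ and $\tilde h$ are deficient, the $r$-th derivatives of $f(te_1)$ and $P_nf(te_1)$ are deficient. By (P4), integrating $r$ times shifts indices by at most $r$ and costs a factor $e^{o(n)}$. It therefore preserves deficiency. □

A saturated polynomial grows outside the interval at the largest possible rate, apart from a factor of low degree.

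**Lemma 3.** *Let $h$ be real, tame and saturated, and let $s>1$. There are real polynomials $Q$ of degree $o(n)$, with $\max_{[-1,1]}|Q|=1$, such that:*

*(i) $h(ky)Q(y)$ does not change sign on $[s,\infty)$ or on $(-\infty,-s]$;*

*(ii) $|h(ky)|\ge|Q(y)|\,e^{ng(y)-o(n)}$, uniformly on bounded subsets of these rays;*

*(iii) on each fixed compact interval $Y$ of positive length, $\max_Y|Q|\le e^{o(n)}$ and $\int_YQ^2\ge e^{-o(n)}$.*

*Proof.* Let $\Phi(w)=w^nh(k(w+w^{-1})/2)$. This real polynomial is bounded on the unit disc by some $M=e^{o(n)}$, with $M\ge1$. Its coefficient of $w^{n-a}$ is $c_a/2$ for $a\ge1$. Put $r_1=e^{-g(s)}$ and fix $r_2\in(r_1,1)$. By saturation and Cauchy's estimate, $|\Phi(w^*)|\ge e^{-o(n)}$ at some point with $|w^*|=r_1$.

Let $w_1,\dots,w_J$ be the zeros of $\Phi$ in $|w|<r_2$, with multiplicity, and let $\mathcal B(w)=\prod_i(w-w_i)/(1-\bar w_iw)$. By the maximum principle, $|\Phi/\mathcal B|\le M$ on the disc. At $w^*$, each factor of $\mathcal B$ has modulus at most $(r_1+r_2)/(1+r_1r_2)<1$. Hence $J=o(n)$.

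The function $\log(M/|\Phi/\mathcal B|)$ is non-negative and harmonic on $|w|<r_2$, and it is $o(n)$ at $w^*$. By Harnack's inequality it is $o(n)$ uniformly on $|w|\le r_1$. On that disc, therefore, $|\Phi(w)|\ge e^{-o(n)}\prod_i|w-w_i|$.

For $y=(w+w^{-1})/2$ define

$$Q(y)=\prod_i(1+w_i^2-2w_iy)=\prod_i\frac{(1-w_iw)(w-w_i)}w .$$

This polynomial is real. On the two rays it has the same zeros as $h(ky)$, with the same multiplicities, which gives (i). Since $|h(ky)|=e^{ng(y)}|\Phi(w)|$, we get (ii). On $[-1,1]$ we have $(1-r_2)^{2J}\le|Q|\le4^J$, so normalizing $Q$ costs a factor $e^{o(n)}$.

By (P2), the maxima of $|Q|$ on two fixed intervals differ by a factor of at most $C^J$. By the derivative bound in (P2), $|Q|$ stays above half of its maximum over $Y$ on a subinterval of length at least $c/n^2$. This proves (iii). □

**Lemma 4.** *In Cases I and II, the sequences $h$ and $\tilde h$ are deficient.*

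*Proof.* We begin with $\tilde h$. In Case I the nodes are bounded. In Case II, $(\mathbb E|\xi|^n)^{1/n}\le\sqrt n\le Ck$. On the ellipse $g(t/k)=\log K$ we have $2|t|/k\le K+1$. By (P2) and Minkowski's inequality,

$$|\tilde h(t)|\le e^{o(n)}(\rho K+C)^n$$

there, with $C$ independent of $K$. Choose $K$ with $\rho K+C<K$. Then (P3) shows that $\tilde h$ is deficient.

Now suppose that $h$ is saturated along a subsequence.

*Case I.* Put $y_v(t)=\rho t+\sigma v/k$. The limit $\bar y$ of $y_{\bar\xi}(1)$ exceeds one. Since $\rho>0$, it also exceeds the limit of $|y_v(1)|$ for every $v\ne\bar\xi$. We can therefore fix an interval $Y$ just below $\bar y$, and $s\in(1,\min Y)$, with the following property. For large $n$, every $y\in Y$ equals $y_{\bar\xi}(t)$ for some $t\in[0,1]$, and $|y_v(t)|\le s$ at that $t$ for all other $v$.

By Lemma 3, $|h(ky)|\ge e^{ng(\min Y)-o(n)}$ for some $y\in Y$. By (P2), the other terms of $\tilde h(kt)$ are at most $e^{ng(s)+o(n)}$. Hence $\tilde h$ is not tame, a contradiction.

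*Case II.* Since $c_\infty>c^*(\rho)$, we can fix $t\in(0,1)$, a compact interval $Y\subset(1,\infty)$ and $\tau>0$ such that

$$g(y)-\frac{(y-\rho t)^2}{2c_\infty\sigma^2}\ge\tau\qquad\text{on }Y .$$

Choose $s\in(1,\min Y)$ with $g(s)<\tau$, and take $Q$ from Lemma 3. One of the polynomials $\pm Q(y)$, $\pm yQ(y)$, which we call $\tilde Q$, satisfies $h(ky)\tilde Q(y)\ge0$ on both rays. Let $Z=\rho t+\sigma\xi/k$. Keeping the contribution of $Y$ and bounding that of $[-s,s]$, we obtain

$$\mathbb E[h(kZ)\tilde Q(Z)]\ge e^{\tau n-o(n)}-e^{ng(s)+o(n)} . \tag{A.2}$$

We now bound the same expectation from above. Put $H(y)=\tilde h(ky)$, and let $\mathrm{He}_i$ be the Hermite polynomials, with $\mathbb E\,\mathrm{He}_i^2=i!$. Gaussian integration by parts gives

$$\mathbb E[h(kZ)\mathrm{He}_i(\xi)]=\Big(\frac\sigma{\rho k}\Big)^iH^{(i)}(t).$$

Let $g_\varepsilon$ be the maximum of $g$ on $|y-t|=\varepsilon$, and fix $\varepsilon\in(0,1)$ with $g_\varepsilon<\tau$. By tameness, (P2) and Cauchy's estimate, $|H^{(i)}(t)|\le i!\,\varepsilon^{-i}e^{ng_\varepsilon+o(n)}$. For $i\le\deg\tilde Q=o(n)$ we have $\sqrt{i!}\le(Ck)^i$. Therefore, uniformly over these $i$,

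$$\big|\mathbb E[h(kZ)\mathrm{He}_i(\xi)]\big|/\sqrt{i!}\le e^{ng_\varepsilon+o(n)} .$$

Also $|\tilde Q(Z)|\le(1+2|Z|)^{\deg\tilde Q}$, so $\tilde Q(Z)$ has $L^2$ norm at most $C^{\deg\tilde Q}=e^{o(n)}$. Expand $\tilde Q(Z)$ in Hermite polynomials of $\xi$. By the Cauchy–Schwarz inequality, the left side of (A.2) is at most $e^{ng_\varepsilon+o(n)}$. This is a contradiction. □

**Lemma 5.** *In Case III, the sequences $h$ and $\tilde h$ are deficient.*

*Proof.* Rules with at least $n$ nodes integrate $h$ exactly. We may therefore assume that $\xi$ follows the Gauss–Hermite rule with $q\le n$ nodes and that $k/\sqrt q\to0$. For $t\ge0$,

$$c\min(t^2,t\sqrt q)\le\log\mathbb Ee^{t\xi}\le2\min(t^2,t\sqrt q). \tag{A.3}$$

The upper bound follows from the bounds on moments and nodes. For the lower bound when $t\le\sqrt q$, use $\mathbb Ee^{t\xi}\ge1+t^2/2$ and $\mathbb Ee^{t\xi}\ge(t^2/2)^i/i!\ge2^i$ with $i=\lfloor t^2/4\rfloor$. Convexity extends it to $t>\sqrt q$.

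Let $M(u)=\mathbb Ee^{u\sigma\xi/k}$, an entire function with non-negative Taylor coefficients. Define $r>0$ by $\log M(r)=n$. By (A.3),

$$r/n\le Ck/\sqrt q\to0,\qquad \Lambda:=\log M(r/20)\ge c_0n$$

for some $c_0>0$. By convexity, $\log M(r/40)\le\Lambda/2$.

Put $h_0(y)=h(ky)$ and $h_1(y)=\tilde h(ky/\rho)=\mathbb E\,h_0(y+\sigma\xi/k)$. Define

$$U(u)=\frac1{n!}\sum_{i=0}^nh_0^{(n-i)}(0)u^i,\qquad W(u)=\frac1{n!}\sum_{i=0}^nh_1^{(n-i)}(0)u^i .$$

By Taylor's formula, $W$ is the Taylor polynomial of degree $n$ of $MU$. Write $\|\cdot\|_s$ for the maximum modulus on $|u|=s$. By tameness and (P2), the Taylor coefficients of $h_0$ and $h_1$ are at most $C^n$. Since $n!/(n-i)!\ge(n/e)^i$, it follows that

$$\|U\|_n,\ \|W\|_n\le C^n . \tag{A.4}$$

Cauchy's estimate on $|u|=r$ gives

$$\|MU-W\|_{r/10}\le e^n\|U\|_r\sum_{i>n}10^{-i}\le e^{-n}\|U\|_r . \tag{A.5}$$

We claim that, for some $c'>0$,

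$$\|U\|_r\le C^n(r/n)^{c'n}. \tag{A.6}$$

We may assume $U\ne0$. Let $I=[r/20,r/10]$. Apply the two-constants theorem (Ransford (1995)) to the disc $|u|<r$ slit along $I$. It gives an absolute $\theta\in(0,1)$ with

$$\|U\|_{r/2}\le\big(\max_I|U|\big)^\theta\,\|U\|_r^{1-\theta}.$$

Put $\varepsilon=\theta c_0/4$.

Suppose first that $\|U\|_r>e^{\varepsilon n}\|U\|_{r/2}$. By Hadamard's three circles theorem, $\log\|U\|_s$ is convex in $\log s$. Hence $\|U\|_n\ge\|U\|_r(n/r)^{\varepsilon n}$, and (A.4) gives (A.6).

Otherwise $\max_I|U|\ge e^{-c_0n/4}\|U\|_r$. By (A.5), for large $n$,

$$\|W\|_{r/10}\ge\tfrac12e^{3\Lambda/4}\|U\|_r,\qquad\|W\|_{r/40}\le2e^{\Lambda/2}\|U\|_r .$$

The ratio of these two norms is at least $e^{c_0n/5}$. The three circles theorem now gives $\|W\|_n\ge\|W\|_{r/10}(n/r)^{cn}\ge\|U\|_r(n/r)^{cn}$. Again (A.6) follows from (A.4).

The coefficients of $u^i$ in $U$ and $W$ are at most $e^n\|U\|_rr^{-i}$. By (A.6), the coefficients of $y^{n-i}$ in $h_0$ and $h_1$ are therefore at most $C^n(r/n)^{c'n-i}$. For $i\le c'n/2$ this decays faster than any exponential, because $r/n\to0$. A Chebyshev coefficient of index $a$ is at most twice the sum of the absolute monomial coefficients of degree at least $a$. Thus $h$ and $\tilde h$ are deficient. □

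By Lemmas 2, 4 and 5, all components of $f_n(te_1)$ and $P_nf_n(te_1)$ are deficient. This contradicts Lemma 1 and proves Proposition 1. □

## A.2 Proof of Proposition 2

Suppose that the hypotheses of (i) hold and that $k_1\cdots k_\ell\ge cn$ along a subsequence. Put $F(t)=\alpha\cdot f^*(t,0)$ for $t\in\mathbb R^\ell$.

**Lemma 6.** *For some $\Omega$, the Fourier transform of $F$ vanishes on $\{\lambda:\min_j|\lambda_j|>\Omega\}$.*

*Proof.* Define

$$F_n(t)=\alpha\cdot f_n\big(k_1\sin(t_1/k_1),\dots,k_\ell\sin(t_\ell/k_\ell),0\big).$$

The Chebyshev product with multi-index $a$ contributes frequencies with $|\lambda_j|\le a_j/k_j$. By (S2), $\prod_{j\le\ell}(a_j/k_j)\le1/c$. So every frequency of $F_n$ has $\min_j|\lambda_j|\le\Omega:=c^{-1/\ell}$.

Convergence on the boxes and $k_j\to\infty$ imply that $F_n\to F$ pointwise, under a common polynomial bound. Hence $F_n\to F$ as tempered distributions, and the claim follows. □

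**Lemma 7.** *Under Assumption 3, the Fourier transform of $F$ does not vanish on any set of this form.*

*Proof.* Suppose that it does. Take a Schwartz function $\chi$ such that $\hat\chi\ge0$, $\hat\chi(\omega)>0$, and $\hat\chi$ has compact support disjoint from the coordinate hyperplanes. For all small $\varepsilon>0$,

$$\int F(\bar x+\varepsilon t)\chi(t)\,dt=0 .$$

The function $\chi$ annihilates affine functions. Subtract $L(\varepsilon t)$ and divide by $\varepsilon$. Since $|F(\bar x+t)-L(t)|\le C(|t|+|t|^p)$ for some $p\ge1$, dominated convergence gives $\int\max(\omega\cdot t,0)\chi(t)\,dt=0$.

The image of $\chi(t)\,dt$ under $t\mapsto\omega\cdot t$ has Fourier transform $\hat\chi(u\omega)$. Its density is therefore $\Theta''$, where $\Theta$ is the Schwartz function with $\hat\Theta(u)=-\hat\chi(u\omega)/u^2$. Consequently

$$\int\max(\omega\cdot t,0)\chi(t)\,dt=\int_0^\infty s\,\Theta''(s)\,ds=\Theta(0)=-\frac1{2\pi}\int\frac{\hat\chi(u\omega)}{u^2}\,du<0,$$

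a contradiction. □

The two lemmas prove (i). Under the hypotheses of (ii), Proposition 1 gives $k_j\ge cn^{1/\ell}$ for all $j\le\ell$. So $k_j\to\infty$ and $k_1\cdots k_\ell\ge cn$, and (i) rules out convergence. □

## A.3 Proof of Proposition 3

On $G_n$, the collocation equations are

$$f_n=AP_nf_n+Bx+b\,(\max(z_n,0)-\bar\imath),\qquad z_n=\bar\imath+\phi\cdot f_n+\psi\cdot x .$$

Suppose that $f_n\to f^*$ on the grids. Since $k_j\le n$, we have $|f_n|\le n^C$ there. Since $A$ is invertible, the equations give the same bound for $P_nf_n$. This is Assumption 1.

Choose $\alpha$ with $\alpha\cdot b=1$. Multiplying the equations by $\alpha$ gives Assumption 2(a), with $\alpha'=A^\top\alpha$, on each axis whose shock triggers the bound. Proposition 1 proves (i).

In an equilibrium, $\alpha\cdot f^*$ is a smooth function plus $\max(\zeta^*,0)$. The hypothesis on $\zeta^*$ therefore gives Assumption 3. Convergence on the boxes would imply convergence on the grids, hence Assumptions 1 and 2, contradicting Proposition 2(ii).

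Finally, let $\ell=d$, let expectations be exact, and suppose that $\Gamma(f_n)\to f^*$ on the boxes. Then $f_n\to f^*$ on the grids, so $k_j\ge c\sqrt n$ for every $j$. By (3.1), $Pf(x)$ is a Lipschitz function of $(x,\Gamma(f)(x))$. Hence $Pf_n\to Pf^*$ on the boxes.

The operator $P$ preserves each tensor space, so $Pf_n\in S_n^m$. The proof of Lemma 6 then applies to $\alpha\cdot Pf^*$. Now $Pf^*$ is the convolution of $f^*$ with a Gaussian, evaluated at $(\rho_jx_j)_j$, and all $\rho_j>0$. So the Fourier transform of $\alpha\cdot f^*$ vanishes where $\min_j|\lambda_j|>\Omega/\min_j\rho_j$. This contradicts Lemma 7. □

## A.4 Proof of Proposition 4

Write $f=f_L+u$ and $s^-=\max(-s,0)$. Then $\Gamma(f)=f_L+\mathcal Tu$, where

$$\mathcal Tu=H(x,Pu),\qquad H(x,v)=A_0v+b\,(\bar\imath+\omega\cdot x+a\cdot v)^- .$$

Choose an inner product norm on $\mathbb R^m$ with $\|A_0\|\le\kappa_0<1$. Fix $\kappa\in(\kappa_0,1)$ and put $K=|a|\,|b|$, with the dual norm on $a$. We have

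$$|H(x,v)-H(x,v')|\le(\kappa_0+K)|v-v'|,$$

and $K$ can be dropped when the bound is slack at both arguments.

### Part (i)

Let $[x]=\sum_j|\omega_jx_j|$. Choose $r\in(\max_j\rho_j,1)$ and $\theta>1$ with $r\theta^2<1$. Then choose an even $p\ge2$ such that

$$(\kappa_0+K)r^p<\kappa,\qquad \frac{K(r\theta^2)^p}{1-\kappa}\le\frac{1-1/\theta}4 .$$

There is $C_p$ with $\mathbb E[x']^p\le r^p[x]^p+C_p$. Let $V=1+\delta[x]^p$, where $\delta>0$ satisfies $\delta C_p\le1$ and $\kappa_0(1+\delta C_p)\le\kappa$. For some $R$,

$$PV\le2+\delta r^p[x]^p,\qquad\kappa_0PV\le\kappa V,\qquad(\kappa_0+K)PV\le\kappa V\ \text{ on }\{[x]\ge R\}. \tag{A.7}$$

Put $\|u\|_V=\sup|u|/V$. Since $\partial_jPu=(\rho_j/\sigma_j)\mathbb E[\xi_ju(x')]$, we also have

$$|\nabla Pu|\le C\|u\|_VV . \tag{A.8}$$

For large $\bar\imath$, the bound is slack on $\{[x]\le R\}$ for every measurable $u$ with $\|u\|_V\le1$. By (A.7), $\mathcal T$ is $\kappa$-Lipschitz on this ball. Moreover $\|\mathcal T0\|_V\le|b|\,\bar\imath^{1-p}/\delta$. For large $\bar\imath$, then, $\mathcal T$ maps the ball into itself and has a fixed point with

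$$\|u^*\|_V\le\frac{|b|\,\bar\imath^{1-p}}{\delta(1-\kappa)}\le\frac12 .$$

Put $f^*=f_L+u^*$, so that $\zeta^*=\bar\imath+\omega\cdot x+a\cdot Pu^*$. By (A.8), $u^*$ is locally Lipschitz and $|\nabla u^*|\le CV$ almost everywhere.

On $\{[x]\le\theta\bar\imath\}$, for large $\bar\imath$,

$$|a\cdot Pu^*|\le\frac K{1-\kappa}\Big(\frac{2\bar\imath^{1-p}}\delta+(r\theta)^p\,\bar\imath\Big)\le\frac{1-1/\theta}2\,\bar\imath .$$

Hence $\zeta^*>0$ on $\{[x]\le\bar\imath/\theta\}$, and $\zeta^*<0$ at the point of axis $j$ with $\omega_jx_j=-\theta\bar\imath$. Each axis therefore contains a zero with $[x]\le\theta\bar\imath$.

Differentiating the fixed point equation gives, almost everywhere,

$$\partial_ju^*=\rho_jA_0P\partial_ju^*-b\,\mathbf 1_{\{\zeta^*<0\}}\big(\omega_j+\rho_j\,a\cdot P\partial_ju^*\big).$$

On $\{\zeta^*<0\}$ we have $[x]\ge\bar\imath/\theta\ge R$. Taking essential suprema and using (A.7), we get $\|\partial_ju^*\|_V\le|b||\omega_j|\theta^p/((1-\kappa)\delta\,\bar\imath^p)$. Thus on $\{[x]\le\theta\bar\imath\}$, for large $\bar\imath$,

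$$|\partial_j\zeta^*-\omega_j|\le\frac{K|\omega_j|}{1-\kappa}\Big(\frac{2\theta^p}{\delta\,\bar\imath^p}+(r\theta^2)^p\Big)\le\frac{|\omega_j|}2 .$$

This proves (i).

### Part (ii)

Let $I_n$ denote tensor interpolation. For $\varepsilon\in(0,1/2]$ and $\Lambda>0$, let $\mathcal K_n$ be the set of Lipschitz functions $u$ on $X_n$ with $|u-u^*|\le\varepsilon V$ and $|\nabla u|\le\Lambda V$ almost everywhere. This is a compact convex subset of $C(X_n)$. Let $\tilde u$ equal $u$ on $X_n$ and $u^*$ elsewhere, so that $\|\tilde u\|_V\le1$.

**Lemma 8.** *Uniformly over $u\in\mathcal K_n$ and $x\in X_n$,*

$$|P(I_nu-\tilde u)|+|\nabla P(I_nu-\tilde u)|=o(1)\,V .$$

*Proof.* We first bound the effect of extrapolation. Fix an integer $s$, and let $Z$ have degree at most $n+s$ in each variable. By (P2),

$$|Z(x')|\le\max_{X_n}|Z|\,\prod_je^{(n+s)g(x_j'/k_j)} .$$

If $x\in X_n$ and $y=|x_j'|/k_j>1$, then $|\xi_j|\ge k_j(y-\rho_j)/\sigma_j$. By the hypothesis and the definition of $c^*$, there is $\tau>0$ such that, for large $n$,

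$$(n+s)g(y)\le(1-\tau)\frac{k_j^2(y-\rho_j)^2}{2\sigma_j^2}\le(1-\tau)\frac{\xi_j^2}2 .$$

Also, $x'\notin X_n$ forces $|\xi|\ge c\sqrt n$. Therefore, for each fixed $s'$ and large $n$,

$$\sup_{x\in X_n}\mathbb E\big[(1+|\xi|)^{s'}|Z(x')|\,\mathbf 1_{\{x'\notin X_n\}}\big]\le e^{-cn}\max_{X_n}|Z| . \tag{A.9}$$

Let $W=(1+|x|^2)^{p/2}$. This is a polynomial, and it is comparable to $V$. The functions $u/W$ are uniformly Lipschitz on $X_n$. Jackson's theorem gives a tensor polynomial of degree $n$ within $C\max_jk_j/n$ of $u/W$. Together with (P1), this yields

$$|I_n(u/W)-u/W|\le Cn^{-\eta}(\log n)^d\quad\text{on }X_n .$$

So the polynomial $U=W\,I_n(u/W)$ satisfies $|U-u|=o(1)V$ on $X_n$. Use the derivative formula behind (A.8), and apply (A.9) to $U$ and to $W$, which dominates $u^*$. We find that $P(U-\tilde u)$ and its gradient are $o(1)V$.

It remains to treat $U-I_nu=U-I_nU$. The polynomial $U$ has degree at most $n+p$ in each variable and Chebyshev coefficients at most $n^C$. Interpolation fixes $T_i$ for $i\le n$ and replaces $T_{n+i}$ by $T_{n-i}$. Thus $U-I_nU$ is a combination of Chebyshev products in which some index is within $p$ of $n$. The absolute values of its coefficients sum to at most $n^C$.

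Fix an integer $s$. By (P4), each such product equals $\partial_j^sZ$ for some $j$, where $Z$ has degree at most $n+p+s$ in each variable and

$$\max_{X_n}|Z|\le(2k_j/n)^s\le(2n^{-\eta})^s .$$

By Gaussian integration by parts, $P\partial_j^sZ$ and its gradient are expectations of $Z(x')$ times fixed polynomials in $\xi$. By (A.9), they are $O(n^{-\eta s})$. Taking $s$ large completes the proof. □

Define $\mathcal T_nu=H(x,PI_nu)$ on $X_n$. This map is continuous on $C(X_n)$. For $u\in\mathcal K_n$, the contraction property, (A.8) and Lemma 8 give

$$|\mathcal T_nu-u^*|\le(\kappa\varepsilon+o(1))V,\qquad|\nabla\mathcal T_nu|\le(C+o(1))V,$$

with $C$ independent of $\Lambda$ and $\varepsilon$. Fix $\Lambda>C$ so large that $u^*\in\mathcal K_n$. For large $n$, $\mathcal T_n$ maps $\mathcal K_n$ into itself, and Schauder's theorem gives a fixed point $u_n$.

Put $f_n=f_L+I_nu_n$. Then $\Gamma(f_n)=f_L+u_n$ on $X_n$. So $f_n$ is a collocation solution, and $|\Gamma(f_n)-f^*|\le\varepsilon V$ on $X_n$. Letting $\varepsilon$ tend to zero slowly with $n$ proves (ii).

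### Part (iii)

Norms are now those of $L^q(\gamma)$. Since all $\rho_j\le r$, Nelson's (1973) hypercontractivity theorem gives $\|Pu\|_q\le\|u\|_2$ for $q=1+r^{-2}>2$.

If $\|u\|_2\le1$, Chebyshev's inequality shows that the bound binds on a set of measure at most $C/\bar\imath^2$. For $u,u'$ in the unit ball, Hölder's inequality then gives

$$\|\mathcal Tu-\mathcal Tu'\|_2\le\Big(\kappa_0+K(2C/\bar\imath^2)^{1/2-1/q}\Big)\|u-u'\|_2\le\kappa\|u-u'\|_2$$

for large $\bar\imath$. Both $\|\mathcal T0\|_2$ and $\|u^*\|_2$ tend to zero as $\bar\imath\to\infty$. So $\mathcal T$ maps the unit ball into itself, and $u^*$ is its fixed point there.

Let $\Pi$ be the orthogonal projection on $S^m$. The operator $P$ multiplies the Hermite product with multi-index $(i_1,\dots,i_d)$ by $\prod_j\rho_j^{i_j}$. Since $u^*-\Pi u^*$ is orthogonal to all polynomials of total degree at most $D$,

$$\|\mathcal T\Pi u^*-u^*\|_2\le(\kappa_0+K)\|P(\Pi u^*-u^*)\|_2\le(\kappa_0+K)\bar\rho^D .$$

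Let $u_0=0$, $u_{s+1}=\Pi\mathcal Tu_s$ and $\epsilon_s=\|\mathcal Tu_s-u^*\|_2$. All $u_s$ lie in the unit ball, $\epsilon_0\le1$, and $\epsilon_{s+1}\le\kappa\epsilon_s+(\kappa_0+K)\bar\rho^D$. Therefore

$$\epsilon_s\le\kappa^s+\frac{\kappa_0+K}{1-\kappa}\,\bar\rho^D .$$

It remains to compare $u_s$ with $\hat u_s=f^{(s)}-f_L$. Let $\hat\Pi$ be the least squares fit on the new sample. Since $f_L\in S^m$, we have $\hat u_{s+1}=\hat\Pi\mathcal T\hat u_s$. We show by induction that $\hat u_s\to u_s$ in probability as $N\to\infty$.

By the law of large numbers, the sample Gram matrix converges to an invertible limit and $\hat\Pi\mathcal Tu_s\to\Pi\mathcal Tu_s$. Since $S$ is finite-dimensional, $|\mathcal T\hat u_s-\mathcal Tu_s|$ is at most $\|\hat u_s-u_s\|_2$ times a fixed polynomial. Its least squares fit therefore tends to zero in probability, which completes the induction. The same bound gives $\|\mathcal T\hat u_s-\mathcal Tu_s\|_2=o_p(1)$, and (iii) follows. □
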